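# Flow–cut gaps for multi-commodity flow formulations of the Capacitated Vehicle Routing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letchford and Salazar-González (2015) studied a family of multi-commodity flow (MCF) formulations of the Capacitated Vehicle Routing Problem. We bound how much their relaxations can gain over the subtour elimination and fractional capacity inequalities. Our measure is the factor by which the vehicle capacity must be enlarged before the gain disappears for all (possibly asymmetric) costs. When the total demand is at most $m$ vehicle loads, the worst-case factor is between $2-o(1)$ and $5.72$ for MCF1b and MCF1c. It is $(1+o(1))\ln m$ for MCF1d and MCF1K, $2\ln m+O(1)$ for MCF2a, and infinite for MCF2b and MCF2K. The main tool is a flow theorem for circulations, which also gives a constant congestion bound for concurrent single-source multiroute flows in undirected unit-capacity networks. Finally, we show that MCF3 dominates none of MCF1b, MCF1c and MCF2a, although experiments had suggested that it might.

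*Keywords:* Vehicle routing; Multi-commodity flows; Projection; Multiroute flows

## 1. Introduction

In the *Capacitated Vehicle Routing Problem* (CVRP), identical vehicles based at a depot must serve a set of customers at minimum travel cost. Each customer is visited once, and the demand served on a route may not exceed the vehicle capacity.

Formulations of the CVRP are usually compared by projecting their LP relaxations onto the arc variables. For single-commodity flow formulations, the projections are described by cut inequalities (Gouveia, 1995). Letchford and Salazar-González (2015) introduced stronger *multi-commodity flow* (MCF) formulations and proved that they imply several families of cut inequalities. They left open the description of the projections of MCF1b, MCF1c, MCF1d, MCF2a and MCF2b.

Their results place the new projections inside a cut polytope. This paper is about the reverse inclusion. Let $C(Q)$ be the polytope given by the degree, subtour elimination and fractional capacity constraints for capacity $Q$. Let $P_F(Q)$ be the projection of the relaxation of a formulation $F$. We define the *flow–cut gap* $\kappa_F(m)$ as the infimum of the numbers $\kappa$ such that
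$$C(Q)\subseteq P_F(\kappa Q)$$
for all instances with total demand at most $mQ$. Equivalently, for every cost vector, the bound from $F$ with capacity $\kappa Q$ is no better than the cut bound with capacity $Q$. (Non-negative costs suffice here, since multiples of the degree equations can be added to any objective.)

Our main results are shown in Table 1.

**Table 1.** Bounds on $\kappa_F(m)$ for integers $m\ge5$.

| Formulation | Lower bound | Upper bound |
|---|---|---|
| MCF1b, MCF1c | $2m/(m+1)$ | $5.72$ |
| MCF1d, MCF1K | $\ln m-\ln 4$ | $\ln m+O(\ln m/\ln\ln m)$ |
| MCF2a | $2\ln m-2\ln 4$ | $2\ln(m+1)+5$ |
| MCF2b, MCF2K | $\infty$ | $\infty$ |

In particular, $P_{1c}(Q)\subseteq C(Q)\subseteq P_{1c}(5.72Q)$. Two families of inequalities that are separable by minimum cuts therefore describe the projection of MCF1c up to a constant factor in the capacity. The factor stays constant if the load on every arc is restricted to the knapsack polytope. In contrast, the $n$ lifted inequalities that turn MCF1c into MCF1d make it logarithmic. All lower bounds in Table 1 hold for unit demands, and they persist when the knapsack large multistar inequalities are added to $C(Q)$. Those in the last three rows persist when the rounded capacity inequalities are added too.

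Section 2 reviews earlier work. Section 3 proves the constant bounds, and Section 4 the logarithmic ones. Section 5 treats MCF2b, MCF2K and MCF3, and Section 6 lists what remains open.

We work on the complete digraph with node set $V=\{0,\dots,n\}$ and arc set $A$. The depot is $0$, and $V_c=V\setminus\{0\}$. The demands $q_i\le Q$ are positive integers, $q_0=0$, and $d_i=q_i/Q$. The integer $m$ satisfies $d(V_c)\le m$. Enlarged capacities need not be integers. The sets of arcs entering and leaving $S$ are $\delta^-(S)$ and $\delta^+(S)$. For a vector $y$, we write $y(S)$ for the sum of its components in $S$. The $k$th unit vector is $\chi^k$, and $z^+=\max\{z,0\}$.

## 2. Literature review

### 2.1. Cut inequalities

All formulations considered here have arc variables $x\ge0$ and the degree equations
$$x(\delta^-(i))=x(\delta^+(i))=1\qquad(i\in V_c).\tag{1}$$
These make $x$ a circulation, so $x(\delta^-(S))=x(\delta^+(S))$ for all $S$. The polytope $C(Q)$ is obtained by adding the *subtour elimination* (SE) and *fractional capacity* (FC) inequalities:
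$$x(\delta^-(S))\ge1,\qquad x(\delta^-(S))\ge d(S)\qquad(\emptyset\ne S\subseteq V_c).$$
The *rounded capacity* (RC) inequalities have right-hand side $\lceil d(S)\rceil$.

Let $\mathrm{KP}(Q)=\mathrm{conv}\{y\in\{0,1\}^n:q\cdot y\le Q\}$. The *knapsack large multistar* (KLM) inequalities of Letchford, Eglese, and Lysgaard (2002) are
$$\beta\,x(\delta^+(S))\ge\alpha(S)+\sum_{j\in V_c\setminus S}\alpha_j\sum_{i\in S}(x_{ij}+x_{ji}),$$
where $\alpha\ge0$, $\beta>0$ and $\alpha\cdot y\le\beta$ is valid for $\mathrm{KP}(Q)$.

### 2.2. Multi-commodity flow formulations

A *unit flow to $k$* is a flow of value 1 from $0$ to $k$ that vanishes on $\delta^-(0)$ and $\delta^+(k)$. A *unit flow from $k$* is the reverse of one.

The first group of formulations has a unit flow $f^k\le x$ to each customer $k$. MCF1b (Gavish, 1984) requires
$$\sum_{k\ne i}q_kf^k(\delta^+(i))\le Q-q_i\qquad(i\in V_c).\tag{2}$$
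Letchford and Salazar-González (2015) obtain MCF1c by replacing (2) with
$$\sum_{k\ne i}q_kf^k_{ij}\le(Q-q_i)x_{ij}\qquad((i,j)\in A),\tag{3}$$
and MCF1d by then adding
$$\sum_{k\ne i}q_k\big(f^i(\delta^+(k))+f^k(\delta^+(i))\big)\le Q-q_i\qquad(i\in V_c).\tag{4}$$
Their MCF1K amounts to MCF1d with the following *knapsack condition*: if $x_{ij}>0$, the vector with $y_i=1$ and $y_k=f^k_{ij}/x_{ij}$ for $k\neq i$ lies in $\mathrm{KP}(Q)$. Our results hold whether or not this is also imposed on depot arcs.

The second group has, in addition, a unit flow $g^k$ from each $k$, with $f^k+g^k\le x$. MCF2a (Letchford & Salazar-González, 2006) requires
$$\sum_{k\ne i}q_k\big(f^i(\delta^+(k))+g^i(\delta^-(k))\big)\le Q-q_i\qquad(i\in V_c).\tag{5}$$
In the 2015 paper, MCF2b replaces (5) with
$$f^k(\delta^+(i))=g^i(\delta^-(k))\qquad(i,k\in V_c,\ i\ne k),\tag{6}$$
$$\sum_{k\ne i,j}q_k(f^k_{ij}+g^k_{ij})\le(Q-q_i-q_j)x_{ij}\qquad((i,j)\in A).\tag{7}$$
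MCF2K adds the knapsack condition for $y_k=(f^k_{ij}+g^k_{ij})/x_{ij}$.

The same paper defines MCF3, in which $\tilde f^k$ is twice a unit flow to $k$. Write $\bar x_{ij}=x_{ij}+x_{ji}$ and $h^k_{ij}=\tilde f^k_{ij}+\tilde f^k_{ji}$. The constraints are
$$h^k_{ij}\le\bar x_{ij},\qquad\sum_{k\ne i,j}q_kh^k_{ij}\le(Q-q_i-q_j)\bar x_{ij},\tag{8}$$
together with $\tilde f^k(\delta^+(i))=\tilde f^i(\delta^+(k))$ for distinct customers $i,k$. We impose (8) on depot edges as well, which only strengthens our counterexamples.

For a common capacity, that paper gives
$$P_{1K}\subseteq P_{1d}\subseteq P_{1c}\subseteq P_{1b}\cap C,\qquad P_{2K}\subseteq P_{2b}\subseteq P_{2a}\cap P_{1d}.$$
Later work includes stronger pseudo-polynomial relaxations (Letchford & Salazar-González, 2019) and the $p$-step formulations of Dollevoet, Munari, and Spliet (2020). We know of no earlier upper bound on any of the gaps in Table 1.

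### 2.3. Results on network flows

A *flow with deliveries* $b\in\mathbb R_+^{V_c}$ is a non-negative arc vector with net inflow $b_i$ at each $i\in V_c$. By the max-flow/min-cut theorem, such a flow exists below $x$ if and only if $b$ lies in
$$B(x)=\{b\ge0:\ b(S)\le x(\delta^-(S))\text{ for all }S\subseteq V_c\}.$$
This set is a polymatroid with rank function $\rho(W)=\min\{x(\delta^-(S)):W\subseteq S\subseteq V_c\}$. The vertices of the base polytope of a polymatroid are the greedy vectors (Edmonds, 1970).

We also need the splitting-off theorem of Frank (1989) and Jackson (1988). It states that, for any node $z$ of an Eulerian digraph, the arcs at $z$ can be paired so that replacing each pair $(u,z),(z,v)$ by $(u,v)$ preserves the arc-connectivity between every two other nodes.

The closest earlier result concerns *$h$-route flows*, which are non-negative combinations of systems of $h$ edge-disjoint paths. Consider an undirected unit-capacity network in which every sink is $h$-edge-connected to a common source, with $h\ge2$. Bruhn, Černý, Hall, Kolman, and Sgall (2008) proved that the maximum *total* flow is at most $2-2/h$ times the maximum total $h$-route flow. Their theorem does not prescribe the share of each sink, as we must.

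## 3. A constant gap

Since $C(Q)$ is a rational polytope and each $P_F$ is convex, it suffices to prove our upper bounds for rational $x$.

### 3.1. A flow theorem for circulations

In this subsection, $x$ is any non-negative rational circulation. Call $k\in V_c$ *regular* if $x(\delta^-(k))=1$ and $\chi^k\in B(x)$. When $x\in C(Q)$, every customer is regular and $d\in B(x)$.

**Theorem 1.** *Let $b\in B(x)$ be supported on regular nodes. Then there are unit flows $f^k\le x$ to the nodes $k$ in its support such that $\sum_kb_kf^k\le4.72\,x$.*

The difficulty is that $f^k\le x$ must hold exactly, with no scaling. We use three lemmas. The first is a known consequence of splitting-off (see Frank, 1989). Similar path systems between terminals are used to bound costs in single-sink network design (e.g., Chuzhoy & Khanna, 2008).

**Lemma 1.** *Let $T$ be a set of regular nodes. There is a weighted family of paths, each joining two distinct nodes of $T\cup\{0\}$, whose total weight on each arc $a$ is at most $x_a$. For each $k\in T$, the paths ending at $k$ have total weight 1, and so do those starting at $k$.*

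**Proof.** Choose $N$ so that $Nx$ is integral, and view $Nx$ as an Eulerian multidigraph. Split off the nodes outside $T\cup\{0\}$ one at a time, discarding loops. Degrees do not increase, and the connectivity from $0$ to each $k\in T$ remains $N$. Hence $k$ still has exactly $N$ entering and $N$ leaving arcs. The remaining arcs represent arc-disjoint trails of the original multidigraph. Shorten each trail to a path and give it weight $1/N$. □

Fix arc lengths $\ell\ge0$. For $w\in B(x)$, let $\varphi(w)$ be the minimum of $\ell\cdot f$ over flows $f\le x$ with deliveries $w$. By LP duality,
$$\varphi(w)=\max_{\pi:\ \pi_0=0}\{w\cdot\pi-\psi(\pi)\},\qquad\psi(\pi)=\sum_{(i,j)\in A}x_{ij}(\pi_j-\pi_i-\ell_{ij})^+.\tag{9}$$
There is a non-negative maximiser, since replacing $\pi$ by $\pi^+$ does not increase $\psi$.

**Lemma 2.** *Let $k$ be regular. Let $p$ and $\pi$ be maximisers in (9) for $w$ and $\chi^k$, respectively. Then $S_k=\{k\}\cup\{i:\pi_i>p_i\}$ satisfies $w(S_k)\le1$.*

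**Proof.** Let $F$ and $f$ be optimal flows for $w$ and $\chi^k$, and let $S=\{i:\pi_i>p_i\}\subseteq V_c$. If $(i,j)$ enters $S$ and $F_{ij}>0$, complementary slackness gives
$$\pi_j-\pi_i>p_j-p_i\ge\ell_{ij},$$
and hence $f_{ij}=x_{ij}$. Thus $f\ge F$ on $\delta^-(S)$. In the same way, $f\le F$ on $\delta^+(S)$. Comparing net inflows gives $w(S)\le\chi^k(S)$. If $k\in S$, we are done. Otherwise $w(S_k)=w_k\le x(\delta^-(k))=1$. □

The last lemma is a weighted form of the usual greedy colouring argument.

**Lemma 3.** *Let $w>0$ be weights on a finite set. For each element $k$, let $S_k\ni k$ be a subset with $w(S_k)\le1$. Then there is a random subset $T$ such that $\Pr[k\in T]=w_k/2$ for all $k$, and $j\notin S_k$ for all distinct $j,k\in T$.*

**Proof.** Let $N_k=\{j:j\in S_k\text{ or }k\in S_j\}$. For any non-empty subset $W$,
$$\sum_{k\in W}w_k\,w(N_k\cap W)\le2\sum_{k\in W}w_k\,w(S_k\cap W)\le2w(W).$$
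So some $k\in W$ has $w(N_k\cap W)\le2$. Remove such elements one at a time, and then process them in reverse order. Each $k$ can be given a subset $I_k\subseteq[0,2)$ of measure $w_k$, disjoint from the sets already given to members of $N_k$. Take $T=\{k:\xi\in I_k\}$, with $\xi$ uniform in $[0,2)$. □

**Proof of Theorem 1.** By the separating hyperplane theorem, it suffices to show that, for every $\ell\ge0$,
$$Z:=\sum_kb_k\varphi(\chi^k)\le4.72\,\ell\cdot x.$$
Let $\pi^k$ be a maximiser in (9) for $\chi^k$. Fix $t\in(0,1]$, and let $p^t\ge0$ be a maximiser for $tb$. Apply Lemmas 2 and 3 with $w=tb$, restricted to its support. We get a random set $T$ with $\Pr[k\in T]=tb_k/2$, such that
$$\pi^k_j\le p^t_j\qquad(k\in T,\ j\in(T\cup\{0\})\setminus\{k\}).\tag{10}$$

Take the paths of Lemma 1 for $T$. Let $M^k$ be the flow formed by the paths ending at $k$, and let $a_{jk}$ be the weight of the paths from $j$ to $k$. Since $M^k\le x$,
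$$\pi^k_k-\sum_ja_{jk}\pi^k_j=\sum_{(i,j)\in A}M^k_{ij}(\pi^k_j-\pi^k_i)\le\ell\cdot M^k+\psi(\pi^k).$$
With (9) and (10), this gives $\varphi(\chi^k)\le\ell\cdot M^k+\sum_ja_{jk}p^t_j$. We have $\sum_{k\in T}M^k\le x$, $p^t_0=0$, and $\sum_{k\in T}a_{jk}\le1$ for $j\in T$. Therefore
$$\sum_{k\in T}\varphi(\chi^k)\le\ell\cdot x+p^t(T).$$
Taking expectations and multiplying by $2/t$ yields
$$Z\le\frac2t\,\ell\cdot x+b\cdot p^t.\tag{11}$$

The function $t\mapsto\varphi(tb)$ is convex and piecewise linear on $[0,1]$, with values in $[0,\ell\cdot x]$. By (9), its derivative is $b\cdot p^t$ for all but finitely many $t$. Integrating (11) over $[3/7,1]$ gives
$$\tfrac47Z\le\big(2\ln\tfrac73+1\big)\,\ell\cdot x,$$
and so $Z\le4.72\,\ell\cdot x$. □

### 3.2. The gaps of MCF1b and MCF1c

We will use the following observation, in which $q_{\max}$ is the largest demand:
$$y\in[0,1]^n,\quad q\cdot y\le Q'-q_{\max}\quad\Longrightarrow\quad y\in\mathrm{KP}(Q').\tag{12}$$
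Indeed, each vertex of the polytope on the left has at most one fractional component, and both of its roundings have weight at most $Q'$.

**Corollary 1.** *We have $C(Q)\subseteq P_{1c}(4.72Q+q_{\max})$, and so $\kappa_{1b}(m)\le\kappa_{1c}(m)\le5.72$. If the knapsack condition is added to MCF1c, the gap is at most $6.72$.*

**Proof.** Theorem 1 with $b=d$ gives $\sum_kq_kf^k\le4.72\,Qx$. Now use (3) and (12). □

For the lower bounds, it is convenient to leave two units of spare capacity.

**Lemma 4.** *Suppose that all demands are 1 and that $x\in C(R)$ for an integer $R$. Then $x$ satisfies all KLM inequalities for capacity $R+2$.*

**Proof.** Fix $S\ne\emptyset$ and put $z=x(\delta^+(S))\ge1$. Let $v_i=1$ for $i\in S$, and $v_j=\sum_{i\in S}(x_{ij}+x_{ji})$ for $j\in V_c\setminus S$. It suffices to show that $v/z$ lies in
$$\mathrm{KP}(R+2)=\{y\in[0,1]^n:y(V_c)\le R+2\}.$$
For $j\notin S$, we have $1\le x(\delta^+(S\cup\{j\}))=z+1-v_j$, so $v_j\le z$. Moreover, $v(V_c)\le|S|+2z\le(R+2)z$. □

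**Proposition 1.** *For $m\ge2$, we have $\kappa_{1b}(m)\ge2m/(m+1)$. This holds even for unit demands and points satisfying the KLM inequalities.*

**Proof.** Let $N=m+1$, let $R$ be a multiple of $N$, and set $Q=R+2$. Take a central path of $R$ customers, running from $u$ to $v$. Take also $N$ side paths of $R(1-2/N)$ customers each, the $j$th running from $s_j$ to $t_j$. Then $n=mR$. Put $x=1$ along the paths, and
$$x_{0s_j}=x_{t_j0}=1-1/N,\qquad x_{t_ju}=x_{vs_j}=1/N.$$

Ignoring capacity, $x$ is the average of $N$ sets of routes. In the $j$th set, one route covers side path $j$, the central path and side path $j+1$ (modulo $N$), and each other side path has its own route. So (1) and the SE inequalities hold. Send $R(1-1/N)$ units along each arc $(0,s_j)$, and pass $R/N$ of them on to $u$. This serves all demands within the capacities $Rx$. Hence $x\in C(R)$, and Lemma 4 applies.

Each of the other $R-1$ central customers sends its whole flow through $u$. Each side customer sends at least $1/N$ through $u$. So (2), for $i=u$ and capacity $Q'$, forces $Q'\ge2R(1-1/N)$. Let $R\to\infty$. □

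### 3.3. Concurrent multiroute flows

Theorem 1 also gives a version of the theorem of Bruhn et al. (2008) with prescribed demands.

**Corollary 2.** *In an undirected multigraph, let every sink be $h$-edge-connected to the source. Suppose that demands $D_k$ can be routed simultaneously with at most one unit on each edge. Then they can be routed by $h$-route flows with at most $9.44$ units on each edge. No constant below 3 works for all $h$.*

**Proof.** Let $x_{ij}$ be $1/h$ times the number of edges between $i$ and $j$. Attach $\lceil D_k/h\rceil$ new nodes to sink $k$, each by two opposite arcs of value 1, and share the delivery $D_k/h$ equally among them. The new nodes are regular, so Theorem 1 applies. Cancel cycles in each unit flow, multiply it by $h$, and spread it evenly over parallel edges. By flow integrality, the result is a convex combination of systems of $h$ edge-disjoint paths. The total load on an edge is at most $4.72$ in each direction.

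For the lower bound, take $h\ge3$ sinks of demand $h-2$. Join each to the source by $h-1$ edges, and by one edge to a further sink of demand $h$. The hypotheses hold. Any $h$ edge-disjoint paths to one of the first sinks use at least two edges at the further sink. The $h$ edges there must therefore carry at least $2(h-2)+h$ units, an average of $3-4/h$. □

## 4. Logarithmic gaps

In the next two subsections, $x\in C(Q)$ is rational. Constraints (4) and (5) limit the demand that a commodity meets on its way. Accordingly, we define the *depth* of a unit flow $f$ to a customer as
$$\operatorname{dep}(f)=\sum_{i\in V_c}d_i\,f(\delta^+(i)).$$

### 4.1. An upper bound for MCF2a

**Lemma 5.** *For each $b\in B(x)$, there is a vector $d'$ with $0\le d'\le d$, $b+d'\in B(x)$ and $(d-d')(V_c)\le b(V_c)$.*

**Proof.** Choose $d'$ maximal subject to the first two conditions. Every $i$ with $d'_i<d_i$ lies in a set whose inequality in $B(x)$ is tight for $b+d'$. By submodularity, the union $S$ of these sets is tight. Thus
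$$(d-d')(V_c)=(d-d')(S)\le x(\delta^-(S))-d'(S)=b(S).\qquad\square$$

**Lemma 6.** *Let $F$ be an acyclic flow with deliveries $w$, where $1\le w(V_c)\le M$ and $F(\delta^-(i))\le1$ for all $i\in V_c$. Then $F$ has a decomposition into weighted paths from the depot with the following property. However the weights are reduced so as to sum to 1, the weighted average of $w(\text{interior of the path})$ is at most $1+\ln M$.*

**Proof.** Let a particle start at the depot and choose its arcs in proportion to $F$. On reaching $i$, it stops with probability $w_i/F(\delta^-(i))\ge w_i$. The probabilities of its paths, multiplied by $w(V_c)$, decompose $F$.

Let $\theta_i(L)$ be the probability that a particle arriving at $i$ goes on to leave nodes of total $w$-weight at least $L$. For $L\le0$, clearly $\theta_i(L)\le e^{-L}$. For $L>0$, either $i$ has no successor and $\theta_i(L)=0$, or
$$\theta_i(L)\le e^{-w_i}\max_{j:F_{ij}>0}\theta_j(L-w_i).$$
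Induction in reverse topological order gives $\theta_i(L)\le e^{-L}$. So the paths whose interior has $w$-weight at least $L$ have total weight at most $Me^{-L}$. The average in question is therefore at most
$$\int_0^\infty\min\{1,Me^{-L}\}\,dL=1+\ln M.\qquad\square$$

**Theorem 2.** *For each customer $k$, there are unit flows $f^k$ to $k$ and $g^k$ from $k$ with $f^k+g^k\le x$, such that $f^k$ and the reverse of $g^k$ have depth at most $2+\ln(m+1)$. Hence $\kappa_{2a}(m)\le2\ln(m+1)+5$.*

**Proof.** Apply Lemma 5 to $b=\chi^k$, and let $F\le x$ be an acyclic flow with deliveries $\chi^k+d'$. Since $k$ has in-degree 1, we have $d'_k=0$. Decompose $F$ by Lemma 6, with $M=m+1$, and let $f^k$ consist of the paths ending at $k$. The vector $d'$ contributes at most $1+\ln(m+1)$ to its depth, and $d-d'$ contributes at most 1.

Because $x$ is a circulation, the reverse of $x-F$ is also a flow with deliveries $\chi^k+d'$. Cancel its cycles and repeat the argument. This gives $g^k\le x-F$. The bound on the gap follows from (5) and $d_k\le1$. □

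### 4.2. An upper bound for MCF1d and MCF1K

We now need flows that have both small arc loads and small depths. The next lemma achieves this for most of the demand. Put $\Lambda=1+\ln(3m)$.

**Lemma 7.** *Let $K\subseteq V_c$ have $D=d(K)\ge1$. There are unit flows $f^k\le x$ to the customers $k\in K$ such that*
$$\sum_{k\in K}d_kf^k\le5x,\qquad\sum_{k\in K}d_k\big(\operatorname{dep}(f^k)-\Lambda\big)^+\le10D.\tag{13}$$

**Proof.** The restriction of $d$ to $K$ lies in the base polytope of the polymatroid on $K$ with rank function $\min\{\rho,D\}$. Write it as a convex combination $\sum_r\mu_rb^r$ of vertices. It suffices to find flows $f^{k,r}$ that satisfy (13) with the weights $b^r_k$ in place of the coefficients $d_k$. Indeed, $f^k=\sum_r\mu_rb^r_kf^{k,r}/d_k$ then satisfies (13) by convexity.

So let $b$ be a vertex, given by a greedy order of $K$. Its support lies in the shortest prefix $W$ with $\rho(W)\ge D$. Single customers have rank 1, so
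$$\lambda:=\rho(W)\le D+1\le2D.$$
Choose $U$ with $W\subseteq U\subseteq V_c$ and $x(\delta^-(U))=\lambda$. Choose also $\hat b\in B(x)$, supported on $W$, with $\hat b(W)=\lambda$.

Apply Lemma 5 to $\hat b$, and let $F\le x$ be an acyclic flow with deliveries $\hat b+d'$. These total at most $3m$. The net flow into $U$ is at least $x(\delta^-(U))$. Hence $F$ saturates $\delta^-(U)$, $F$ vanishes on $\delta^+(U)$, and $d'$ vanishes on $U$. Decompose $F$ by Lemma 6. For $a\in\delta^-(U)$, let $\mathcal P_a$ be the family of paths using $a$, each cut off just after $a$. These families are disjoint, and $\mathcal P_a$ has weight $x_a$.

Theorem 1 gives unit flows $\hat f^k\le x$ with $\sum_kb_k\hat f^k\le5x$. We may take them to be acyclic and decompose them into paths. Let $\alpha^k_a\le\hat f^k_a$ be the weight of the paths of $\hat f^k$ whose last arc in $\delta^-(U)$ is $a$. Replace the initial parts of these paths, up to and including $a$, by $\mathcal P_a$ scaled by $\alpha^k_a/x_a$. This gives a unit flow $f^k$ to $k$.

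On arcs with both ends in $U$, we have $f^k\le\hat f^k$. On all other arcs, we have $f^k\le F$ and $\sum_kb_kf^k\le5F$, because $\alpha^k_a\le x_a$ and $\sum_kb_k\alpha^k_a\le5x_a$. Thus $f^k\le x$ and $\sum_kb_kf^k\le5x$.

The new initial parts of $f^k$ come from paths of $F$ whose weights have been reduced to total 1. By Lemma 6, $d'$ contributes at most $\Lambda$ to $\operatorname{dep}(f^k)$. Consequently,
$$\sum_kb_k\big(\operatorname{dep}(f^k)-\Lambda\big)^+\le\sum_{i\in V_c}(d_i-d'_i)\sum_kb_kf^k(\delta^+(i))\le5\lambda\le10D.\qquad\square$$

**Theorem 3.** *We have $\kappa_{1d}(m)\le\kappa_{1K}(m)\le\ln m+O(\ln m/\ln\ln m)$.*

**Proof.** Fix $\tau>1$ and start with $K=V_c$. While $d(K)\ge1$, apply Lemma 7. Keep the flows of depth at most $\Lambda+10\tau$, and remove their customers from $K$. By (13), each round divides $d(K)$ by at least $\tau$. So there are at most $1+\ln m/\ln\tau$ rounds. The remaining customers have $d(K)<1$, and we give them the flows $f^k$ of Theorem 2.

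Every flow now has depth at most $\Lambda+10\tau$, and
$$\sum_kd_kf^k\le\sigma x,\qquad\text{where }\sigma=6+5\ln m/\ln\tau.$$
Hence (3) and (4) hold for capacity $(1+\Lambda+10\tau+\sigma)Q$. This is at least $(\sigma+2)Q$, so the knapsack condition holds by (12). For $m\ge3$, take $\tau=\sqrt{\ln m}$. □

### 4.3. Matching lower bounds

**Theorem 4.** *For $m\ge5$, we have $\kappa_{1d}(m)\ge\ln(m/4)$ and $\kappa_{2a}(m)\ge2\ln(m/4)$. This holds even for unit demands and points satisfying all RC and KLM inequalities.*

**Proof.** Take an integer $R\ge3$, and put $Q=R+2$ and $H=\lfloor(R-1)\ln(m/4)\rfloor$. Define $w_0=1$, $u_0=0$ and
$$w_t=\left\lceil\frac{R+u_{t-1}}{R-1}\right\rceil,\qquad u_t=u_{t-1}+w_t\qquad(t\ge1).$$
The sequence $w_t$ is non-decreasing, and
$$w_t\ge1+\frac{u_t}R,\qquad u_t+2R\le\frac R{R-1}(u_{t-1}+2R).\tag{14}$$
Form layers $L_{-H},\dots,L_H$ of customers, with $|L_t|=w_{|t|}$. By (14), $n=1+2u_H\le4Re^{H/(R-1)}\le mQ$.

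Give each arc from $L_t$ to $L_{t+1}$ the value $1/\max\{|L_t|,|L_{t+1}|\}$, and complete the degrees with depot arcs. The SE inequalities hold, since a node of $S$ in the earliest layer meeting $S$ receives nothing from $S$.

Consider the submodular function $\Gamma(S)=x(\delta^-(S))-|S|/R$. Call $L_a\cup\dots\cup L_b$ a *block*. There are three cases:

- If $a>0$, the block has cut value $w_b$ and size at most $u_b$.
- If $b<0$, it has cut value $w_{|a|}$ and size at most $u_{|a|}$.
- If $a\le0\le b$, it has cut value $w_{|a|}+w_b-1$ and size $1+u_{|a|}+u_b$.

By (14), every block has $\Gamma\ge1-1/R$.

Fix a customer $k$. Among the sets containing $k$, the function $\Gamma$ has a unique smallest minimiser. This set is invariant under all permutations within layers that fix $k$. It is therefore a union of non-adjacent blocks, possibly with $k$ added. The function $\Gamma$ is additive over such blocks. If $k$ is added next to $j\le2$ blocks, then $\Gamma$ changes by at least $1-1/R-j$, and the total is at least $(j+1)(1-1/R)-j\ge1-3/R$. Thus
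$$x(\delta^-(S))\ge1+\frac{|S|-3}R\qquad(\emptyset\ne S\subseteq V_c).$$
In particular $x\in C(R)$, and Lemma 4 gives the KLM inequalities for $Q$. If $\lceil|S|/Q\rceil=j+1\ge2$, then $|S|\ge jR+3$. So the RC inequalities hold too.

The only way from the depot to the customer in $L_0$ is through all $H$ negative layers. The only way back is through all $H$ positive layers. So (4) needs capacity at least $H+1$, and (5) needs at least $2H+1$. Divide by $Q$ and let $R\to\infty$. □

## 5. The remaining formulations

### 5.1. MCF2b and MCF2K

Constraints on precedence variables are known to strengthen flow formulations of the asymmetric travelling salesman problem (see Gouveia & Pires, 2001). The familiar half-integral point on four nodes shows that equations (6) alone have this effect.

**Proposition 2.** *For all $m\ge1$, we have $\kappa_{2b}(m)=\kappa_{2K}(m)=\infty$. This holds even for unit demands and points satisfying all RC and KLM inequalities.*

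**Proof.** Take three customers of unit demand and $Q=5$. Put $x=1/2$ on the arcs
$$(0,1),\ (1,2),\ (2,3),\ (3,0),\ (0,2),\ (2,0),\ (1,3),\ (3,1).$$
Then $x\in C(3)$, so the RC and KLM inequalities hold.

Consider any unit flows below $x$. Since $g^1_{12}=1/2$ and $g^1_{02}=0$, we have $g^1(\delta^-(2))=1/2$. Since $g^3_{20}=1/2$ and $g^3_{23}=0$, we have $g^3(\delta^-(2))=1/2$. So (6) requires $f^2(\delta^+(1))=f^2(\delta^+(3))$. But $f^2_{01}=1/2$ and $f^2_{30}=0$, so the two sides are $1/2+f^2_{31}$ and $f^2_{31}$. This contradiction does not involve the capacity. □

With symmetric costs, the cut bound is attained at a point with $x_{ij}=x_{ji}$ for all $i,j$. For such points, the gap is unbounded only because of (6).

**Proposition 3.** *Every symmetric $x\in C(Q)$ is feasible for the relaxation of MCF2K with capacity $10.44Q$ and equations (6) deleted. With (6), there are symmetric points that need capacity $\Omega(Q\log m)$, already in MCF2b.*

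**Proof.** Take acyclic flows $f^k$ from Theorem 1 with $b=d$, and let $g^k$ be the reverse of $f^k$. Then $f^k+g^k\le x$ and $\sum_kq_k(f^k+g^k)\le9.44\,Qx$. On the arc $(i,j)$, the terms for $k\in\{i,j\}$ sum to $(q_i+q_j)x_{ij}$. This gives (7), and (12) gives the knapsack condition.

For the second claim, take unit demands, $Q=3$, and layers with $|L_0|=1$ and $|L_t|=3\cdot2^{t-1}$ for $1\le t\le H$. Put $L_{H+1}=\{0\}$. For $0\le t\le H$, spread the value $2^t$ evenly over the arcs from $L_t$ to $L_{t+1}$, and likewise over their reverses.

Consider routes that descend from the depot to some layer and return, with one turning in $L_0$ and $2^{t-1}$ turning in $L_t$. They can be chosen to visit each customer once, and $x$ is their average over all permutations within layers. So (1) and the SE inequalities hold. Since $|L_0\cup\dots\cup L_t|\le3\cdot2^t$, an evenly spread flow gives the FC inequalities. Here we can take $m=2^H$, while (5) needs capacity at least $2H+1$ for the customer in $L_0$. Finally, $P_{2b}\subseteq P_{2a}$. □

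### 5.2. Comparison with MCF3

On the basis of their experiments, Letchford and Salazar-González (2015, Section 3.3) suggested that MCF3 might be stronger than MCF1b, MCF1c and MCF2a. None of the three dominance relations holds.

**Proposition 4.** *There is an instance with $P_3(Q)\not\subseteq P_{1b}(Q)$, and hence $P_3(Q)\not\subseteq P_{1c}(Q)$. Moreover, for every integer $H\ge3$, there is a unit-demand instance with $P_3(3)\not\subseteq P_{2a}(H)$.*

**Proof.** Let $q=(3,1,1)$ and $Q=4$, and put
$$x_{01}=1,\quad x_{12}=x_{13}=\tfrac12,\quad x_{02}=x_{03}=\tfrac18,\quad x_{20}=x_{30}=\tfrac58,\quad x_{23}=x_{32}=\tfrac38.$$
Let $\tilde f^1$ use the paths $(0,1)$, $(0,2,1)$ and $(0,3,1)$, with weights $1,\frac12,\frac12$. Let $\tilde f^2$ use $(0,2)$, $(0,3,2)$ and $(0,1,2)$, with weights $\frac34,\frac34,\frac12$. Define $\tilde f^3$ symmetrically.

The equations of MCF3 and the bounds $h^k\le\bar x$ hold. No edge between two customers carries the third commodity, and the load constraints in (8) hold with equality on the depot edges. So $x\in P_3(4)$. In MCF1b, however, both $f^2$ and $f^3$ must send at least $3/4$ through customer 1. This violates (2), since $3/2>Q-q_1$.

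For the second claim, take layers $L_0,\dots,L_H$ with $|L_t|=2^{t+1}$. For $t<H$, spread the value $2^{t+1}$ evenly over the arcs from $L_{t+1}$ to $L_t$. Complete the degrees with depot arcs. A flow to a customer in $L_0$ must cross $H$ other layers, so $x\notin P_{2a}(H)$.

Now form a CVRP solution with capacity 3. For each $t<H$, use $2^t$ routes that visit $L_{t+1}$, $L_t$ and $L_{t+1}$ in turn. These use half of $L_t$ and half of $L_{t+1}$, so all the routes can be chosen disjoint. Serve the remaining customers singly. The average of this solution over all permutations within layers has the same edge values $\bar x$ as $x$. Apart from (1), MCF3 involves $x$ only through $\bar x$. Hence $x\in P_3(3)$. □

## 6. Conclusion

Measured in vehicle capacity, the ingredients of the MCF formulations differ sharply in strength. In the one-commodity-per-customer models, arc load constraints gain only a constant factor over the SE and FC inequalities, even with the knapsack condition. Constraints (4) and (5) gain a logarithmic factor, whose leading constants we have determined. Equations (6) remove points that no increase in capacity restores.

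Two questions remain open. We have not found the best constant in Theorem 1. The example in Proposition 1 shows that it is at least 2, and we know of no worse example. We also have no finite upper bound for MCF2b on symmetric points, where Proposition 3 gives a logarithmic lower bound.

## References

Bruhn, H., Černý, J., Hall, A., Kolman, P., & Sgall, J. (2008). Single source multiroute flows and cuts on uniform capacity networks. *Theory of Computing*, 4, 1–20.

Chuzhoy, J., & Khanna, S. (2008). Algorithms for single-source vertex connectivity. In *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science*.

Dollevoet, T., Munari, P., & Spliet, R. (2020). *A p-step formulation for the capacitated vehicle routing problem*. Econometric Institute Report EI-2020-01, Erasmus University Rotterdam.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial structures and their applications* (pp. 69–87). New York: Gordon and Breach.

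Frank, A. (1989). On connectivity properties of Eulerian digraphs. *Annals of Discrete Mathematics*, 41, 179–194.

Gavish, B. (1984). The delivery problem: New cutting planes procedures. Presented at the TIMS XXVI conference, Copenhagen.

Gouveia, L. (1995). A result on projection for the vehicle routing problem. *European Journal of Operational Research*, 85, 610–624.

Gouveia, L., & Pires, J. M. (2001). The asymmetric travelling salesman problem: On generalizations of disaggregated Miller–Tucker–Zemlin constraints. *Discrete Applied Mathematics*, 112, 129–145.

Jackson, B. (1988). Some remarks on arc-connectivity, vertex splitting, and orientation in graphs and digraphs. *Journal of Graph Theory*, 12, 429–436.

Letchford, A. N., Eglese, R. W., & Lysgaard, J. (2002). Multistars, partial multistars and the capacitated vehicle routing problem. *Mathematical Programming*, 94, 21–40.

Letchford, A. N., & Salazar-González, J.-J. (2006). Projection results for vehicle routing. *Mathematical Programming*, 105, 251–274.

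Letchford, A. N., & Salazar-González, J.-J. (2015). Stronger multi-commodity flow formulations of the Capacitated Vehicle Routing Problem. *European Journal of Operational Research*, 244, 730–738.

Letchford, A. N., & Salazar-González, J.-J. (2019). The Capacitated Vehicle Routing Problem: Stronger bounds in pseudo-polynomial time. *European Journal of Operational Research*, 272, 24–31.
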